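# One-Sided Mirror Sinkhorn: Minimax Online Optimization on Every Transport Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of online convex optimization on a transport polytope, up to a universal constant, for all marginals, all horizons and any number of marginals. For $B$-Lipschitz losses it is of order $B\sqrt T\,W_T$, where $W_T$ is an explicit function of the marginals. An anytime, single-loop algorithm attains this rate with one closed-form scaling sweep per gradient, and all its plays are exact couplings. The quantity $W_T$ can stay bounded while the entropies of the marginals diverge, so the guarantee improves on those of both Mirror Sinkhorn and entropic mirror descent with exact projections. We also obtain the minimax rate of optimal transport with noisy costs.

## 1. Introduction

The couplings of two discrete distributions $\mu$ and $\nu$ form a transport polytope. Minimizing a linear function on it is the optimal transport (OT) problem, and other convex objectives arise in matching and registration. Ballu and Berthet (2023) introduced Mirror Sinkhorn for such objectives, including those that are noisy or change over time. It follows each multiplicative gradient step with a single row or column normalization. For $B$-Lipschitz losses, their main result (Theorem 3.1) bounds the regret by

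$$\frac{9B}{8}\sqrt{\delta T}\,(2+\log T),\qquad \delta=\|\log\mu\|_\infty+\|\log\nu\|_\infty, \tag{1}$$

and the cumulative violation of the marginal constraints by $\frac32\sqrt{\delta T}(2+\log T)$. Rounding removes the violation and preserves (1).

A smaller regret is available if an entropic OT problem is solved in every round. The classical analysis of mirror descent (Beck and Teboulle, 2003) then gives $B\sqrt{2HT}$, where $H$ is the smaller of the two marginal entropies. For doubly stochastic matrices this is the method of Helmbold and Warmuth (2009), who proved it optimal there up to a constant. Koolen et al. (2010) and Audibert et al. (2011) studied it on other combinatorial polytopes.

Optimality on an arbitrary given domain is less well understood. An optimal regularizer always exists (Srebro et al., 2011; Gatmiry et al., 2024), but these results provide neither an explicit rate nor a cheap update. Under a different normalization of the losses, Fan et al. (2025) determine the minimax regret on each subset of $\{0,1\}^N$ up to a factor $\sqrt{\log N}$. Recent analyses of Sinkhorn iterations (Chizat, 2024; Wang, 2026), like the faster solver of Jambulapati et al. (2019), concern a fixed, known cost and do not bound regret.

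**Our contributions.**

- We give a **single-loop** algorithm with **feasible** plays and regret at most $30B\sqrt T\,W_T$ at every time $T$. This removes the factor $\log T$ from (1) and replaces $\sqrt\delta$ by a quantity that can be arbitrarily smaller than $\sqrt H$.
- We prove a **matching lower bound for each transport polytope and each horizon**. It holds for all algorithms, and already for noisy observations of one linear cost.
- We obtain optimal rates for stochastic gradients and for switching comparators. All results hold for tensors, with constants **independent of the number of marginals**.

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\wedge,\vee$ for minimum and maximum. The symbols $\odot,\oslash$ denote entrywise product and division, and $\otimes$ the tensor product. Norms and inequalities are entrywise, and $e_1=(1,0,\dots,0)$. The Shannon entropy is $H(\cdot)$, and $D_{\rm KL}(x,y)=\sum_i(x_i\log(x_i/y_i)-x_i+y_i)$.

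A *cell* is an index $i=(i_1,\dots,i_d)\in[m_1]\times\dots\times[m_d]$, and $N$ is the number of cells. The *slice* $v=(k,j)$, of *direction* $k$, is the set of cells with $i_k=j$. For matrices, the slices are the rows and columns. For a tensor $x$ and a set of cells $E$, we put $x(E)=\sum_{i\in E}x_i$. The $k$-th marginal of $x$ is $S_kx$.

## 2. Problem and methods

Let $d\ge2$, and let $\mu_1,\dots,\mu_d$ be probability vectors with positive entries $\mu_k(j)$. For $d=2$ we also call them $\mu,\nu$, of sizes $m,n$. The transport polytope is

$$\mathcal T=\{\gamma\ge0:\ S_k\gamma=\mu_k\ \text{ for all }k\}.$$

We assume that it has more than one point, that is, at least two of the $m_k$ exceed $1$.

In round $t$ the learner plays $\gamma_t\in\mathcal T$ and receives a subgradient $g_t$ of a convex loss $f_t$ at $\gamma_t$. We say that the losses are $B$-Lipschitz, for the norm $\|\cdot\|_1$, when $\|g_t\|_\infty\le B$. The regret is

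$$\mathrm{Reg}_T=\max_{\gamma\in\mathcal T}\sum_{t=1}^T\big(f_t(\gamma_t)-f_t(\gamma)\big).$$

### 2.1 Mirror descent and one-sided scaling

In Sinkhorn's algorithm, normalizing the columns breaks the row constraints. This conflict disappears for the inequalities $S_kx\le\mu_k$, because scaling a slice down cannot break another inequality. One sweep therefore restores all of them, and it does not increase $D_{\rm KL}(\gamma,x)$ for any coupling $\gamma$. If gradients are first converted into nonnegative rewards, filling in the missing mass can only help the learner.

Put $q=\mu_1\otimes\dots\otimes\mu_d$ and $H=\sum_kH(\mu_k)-\max_kH(\mu_k)$.

> **Algorithm 1: One-Sided Mirror Sinkhorn, scalar step size.**
> Set $x_1=q$ and $\eta_t=\sqrt{H/t}$. For $t=1,2,\dots$:
>
> 1. With $\sigma=1-\|x_t\|_1$, play $\gamma_t=x_t+\sigma^{1-d}\bigotimes_k(\mu_k-S_kx_t)$, or $\gamma_t=x_t$ if $\sigma=0$.
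> 2. Set $r_t=(B-g_t)/(2B)$ and $x\leftarrow x_t\odot(1+\eta_tr_t)$.
> 3. For $k=1,\dots,d$, multiply each slice $v=(k,j)$ of $x$ by $1\wedge(\mu_k(j)/x(v))$.
> 4. Set $x_{t+1}=\theta x+(1-\theta)q$, where $\theta=\eta_{t+1}/\eta_t$.

Steps 3 and 1 are the two halves of the rounding procedure of Altschuler et al. (2017), extended to tensors by Lin et al. (2022). Here the first half replaces the projection, and the second half is used only to form the play. The decrease of relative entropy under scaling also underlies the analyses of Helmbold and Warmuth (2009) and Ballu and Berthet (2023). Step 4 is the stabilization technique of Fang et al. (2022).

### 2.2 Entrywise step sizes

Two further changes make the method optimal on every polytope. We set aside the mass that the marginals prevent from moving, and we give each cell its own step size.

**Removing the forced mass.** Relabel so that $\mu_k(1)$ is the largest entry of $\mu_k$, and so that $a_k=1-\mu_k(1)$ is largest for $k=1$. Define

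$$a=1\wedge\sum_{k\ge2}a_k,\qquad c_1=1\wedge\frac{\mu_1}{a},\qquad c_k=\frac{\mu_k-(1-a)e_1}{a}\quad(k\ge2).$$

Then $a>0$, the vectors $c_2,\dots,c_d$ are probability vectors, and $s=\|c_1\|_1$ lies in $[1,1/a]$. The *capacity* of $v=(k,j)$ is $c_v=c_k(j)$. The algorithm works in

$$\mathcal P=\{x\ge0:\ x(v)\le c_v\ \text{ for all slices }v\},$$

whose elements have mass at most $1$. They vanish on slices of capacity zero. These slices and their cells are left out of the updates and of all sums weighted by elements of $\mathcal P$.

**Completion to a coupling.** For $x\in\mathcal P$ and $\sigma=1-\|x\|_1$, let

$$\bar x=x+\sigma\bigotimes_{k=1}^d\frac{c_k-S_kx}{\|c_k-S_kx\|_1},\qquad \Gamma(x)=a\bar x+(\mu_1-aS_1\bar x)\otimes e_1\otimes\dots\otimes e_1,$$

with $\bar x=x$ if $\sigma=0$. Lemma A.1 shows that $\Gamma(x)\in\mathcal T$.

**The complexity of the marginals.** Define

$$p=\frac1s\,c_1\otimes\dots\otimes c_d,\qquad \kappa_i=\min_kc_k(i_k),\qquad \ell_i=\log\frac{\kappa_i}{p_i}\ge0 .$$

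Thus $p\in\mathcal P$ is a product probability, and $\kappa_i$ is the largest mass that cell $i$ can hold. Our rates are governed by

$$W_T=a\,\max_{x\in\mathcal P}\sum_ix_i\sqrt{T\wedge(1+\ell_i)}. \tag{2}$$

> **Algorithm 2: One-Sided Mirror Sinkhorn, entrywise step sizes.**
> Set $x_1=0$ and $\eta_{t,i}=1\wedge\sqrt{(1+\ell_i)/t}$. For $t=1,2,\dots$:
>
> 1. Play $\gamma_t=\Gamma(x_t)$.
> 2. Set $r_{t,i}=\frac12-\frac{1}{4B}\big(g_{t,i}-g_{t,(i_1,1,\dots,1)}\big)$ and $x\leftarrow x_t+\eta_t\odot r_t\odot(x_t+p)$.
> 3. For $k=1,\dots,d$, compute $h=x\wedge\big(\eta_t\odot(x+p)\oslash(1+\eta_t)\big)$. Then, for each slice $v$ of direction $k$, set
> $$u_{t,v}=\frac{(x(v)-c_v)_+}{h(v)},\qquad x_i\leftarrow x_i-u_{t,v}h_i\quad(i\in v),$$
> with the convention $0/0=0$.
> 4. Set $x_{t+1}=x$.

A round of either algorithm takes $O(dN)$ operations, which is $O(mn)$ for matrices. Neither algorithm uses $T$ or $W_T$.

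Coordinate-dependent rates are familiar from prediction with experts (Gaillard et al., 2014; Bubeck et al., 2017). Shifted multiplicative updates, and their primal–dual analysis, come from competitive analysis (see Buchbinder et al., 2012). Step 3 is linear in $u_{t,v}$, which keeps the normalization explicit although the rates differ within a slice.

## 3. Theoretical guarantees

The statements hold for all $d\ge2$ and all marginals unless specified otherwise. The Appendix contains the proofs.

### 3.1 Online setting

**Theorem 3.1.** *Let $T\ge1$.*

*(i) For all convex $B$-Lipschitz losses, the plays of Algorithm 2 belong to $\mathcal T$ and*

$$\mathrm{Reg}_T\le30\,B\sqrt T\,W_T .$$

*(ii) There is a distribution on sequences of linear $B$-Lipschitz losses under which every algorithm playing in $\mathcal T$, possibly randomized, has*

$$\mathbb E\,\mathrm{Reg}_T\ge10^{-6}\,B\sqrt T\,W_T .$$

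Infeasible plays do not evade (ii). Altschuler et al. (2017, Lemma 7) round any nonnegative matrix $\gamma$ to a coupling at $\ell_1$ distance at most $2\,\mathrm{viol}(\gamma)$, where $\mathrm{viol}(\gamma)=\sum_k\|S_k\gamma-\mu_k\|_1$. For methods such as Mirror Sinkhorn, the lower bound therefore applies to $\mathrm{Reg}_T+2B\sum_t\mathrm{viol}(\gamma_t)$.

For matrices, $W_T$ is easy to evaluate. Let $Q_\mu$ be the quantile function of $\log(1/\mu(J))$, where $J\sim\mu$.

**Proposition 3.2.** *Let $d=2$. Then $W_T\le\sqrt{3aH}$, where $H=H(\mu)\wedge H(\nu)\le\delta/2$. If no entry of $\mu$ or $\nu$ exceeds $1/2$, then*

$$\tfrac12I_T\le W_T\le2I_T,\qquad I_T=\int_0^1\sqrt{T\wedge Q_\mu(z)\wedge Q_\nu(z)}\,dz .$$

Since $H(\mu)=\int_0^1Q_\mu$, the optimal rate moves both the minimum and the square root inside the integral. The scalar algorithm does not have this refinement, but its constant is small. For $d=2$, the next bound is below (1) for every $T\ge2$.

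**Theorem 3.3.** *For all convex $B$-Lipschitz losses, the plays of Algorithm 1 belong to $\mathcal T$, and $\mathrm{Reg}_T\le4B\sqrt{HT}$ for every $T$.*

The gap between $W_T$ and $\sqrt H$ reflects a real limitation of entropic mirror descent. Consider its exact iterates, given by $\gamma_1=q$ and

$$\gamma_{t+1}=\arg\min_{\gamma\in\mathcal T}\{\eta\langle g_t,\gamma\rangle+D_{\rm KL}(\gamma,\gamma_t)\}.$$

**Proposition 3.4.** *Let $\log n\ge4$ and $\varepsilon=(\log n)^{-1/2}$. Let $\mu=\nu$ have two entries $(1-\varepsilon)/2$ and $n$ entries $\varepsilon/n$. Then $W_T\le6$ for all $T$. However, for every even $T\ge(\log n)^{3/2}$ and every $\eta>0$, exact entropic mirror descent has regret at least $\sqrt T(\log n)^{1/4}/32$ on some sequence of linear $1$-Lipschitz losses.*

Algorithm 2 can also follow a changing objective at the optimal rate.

**Corollary 3.5.** *Let $T=K\tau$ with positive integers $K,\tau$, and measure regret against sequences in $\mathcal T$ that change at most $K-1$ times. Algorithm 2 with constant step sizes $\eta_{\tau,i}$ has regret at most $48B\sqrt{KT}\,W_{\tau}$. Every algorithm has worst-case expected regret at least $10^{-6}B\sqrt{KT}\,W_\tau$.*

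### 3.2 Stochastic setting

Now let $f$ be a fixed convex function, and assume that the conditional mean of $g_t$ given the past is a subgradient of $f$ at $\gamma_t$. To allow unbounded noise, set $n_t=1\vee\lceil\|g_t\|_\infty/B\rceil$ and repeat steps 2–4 of Algorithm 2 $n_t$ times with gradient $g_t/n_t$. The step sizes are indexed by the total number of updates.

**Theorem 3.6.** *If $\mathbb E\|g_t\|_\infty^2\le B^2$ for all $t$, then $\mathbb En_t\le2$, and $\overline\gamma_T=\frac1T\sum_{t\le T}\gamma_t\in\mathcal T$ satisfies*

$$\mathbb Ef(\overline\gamma_T)-\min_{\mathcal T}f\le76\,\frac{BW_T}{\sqrt T}.$$

### 3.3 Optimal transport

Suppose that we observe independent cost tensors $C_1,\dots,C_T$ with a common law $P$ and mean $C$. Theorem 3.6 applies with $g_t=C_t$. No estimator has a better worst-case rate, even with all the samples in hand and unlimited computation.

**Theorem 3.7.** *For each $T\ge1$ there is a finitely supported prior on laws $P$ of tensors with entries in $\{-B,B\}$ such that every estimator $\hat\gamma(C_1,\dots,C_T)\in\mathcal T$, possibly randomized, satisfies*

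$$\mathbb E\Big[\langle C,\hat\gamma\rangle-\min_{\gamma\in\mathcal T}\langle C,\gamma\rangle\Big]\ge10^{-6}\,\frac{BW_T}{\sqrt T}.$$

### 3.4 Tensor case

For $d$ marginals, Theorem 3.6 of Ballu and Berthet (2023) states an error of order $B\sqrt{\delta/T}\log T$, with $\delta=\sum_k\|\log\mu_k\|_\infty\ge H$. It concerns a fixed objective, and its output is only approximately feasible.

Theorems 3.1 and 3.3 allow changing objectives and return exact couplings. Although a sweep visits $d$ directions, no factor depending on $d$ separates the upper and lower bounds in Theorem 3.1. For example, $d$ uniform marginals on $n\ge2$ points have $a\ge1/2$ and $\ell_i=(d-1)\log n$. Their minimax regret is therefore of order $B\,(T\wedge\sqrt{Td\log n})$.

## 4. Concluding remarks

One scaling sweep per gradient suffices for minimax regret on every transport polytope, up to a universal constant. We have not optimized the constants, and the sharp one remains open. The optimality proved here concerns Lipschitz losses that are adversarial or observed with noise. Faster rates are possible for strongly convex losses or for an exactly known linear cost, and we claim no improvement in those settings.

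## References

- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- J.-Y. Audibert, S. Bubeck, G. Lugosi. Minimax policies for combinatorial prediction games. COLT, 2011.
- M. Ballu, Q. Berthet. Mirror Sinkhorn: Fast online optimization on transport polytopes. ICML, 2023. arXiv:2211.10420.
- N. Bansal, N. Korula, V. Nagarajan, A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. Theory of Computing, 2012.
- A. Beck, M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. Operations Research Letters, 2003.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
- N. Buchbinder, S. Chen, J. Naor, O. Shamir. Unified algorithms for online learning and competitive analysis. COLT, 2012.
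- L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
- Z. Fan, A. Maiti, K. Jamieson, L. Ratliff, G. Farina. On the universal near optimality of Hedge in combinatorial settings. arXiv:2510.17099, 2025.
- H. Fang, N. Harvey, V. Portella, M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. JMLR, 2022.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
- K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- D. Helmbold, M. Warmuth. Learning permutations with exponential weights. JMLR, 2009.
- A. Jambulapati, A. Sidford, K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS, 2019.
- W. Koolen, M. Warmuth, J. Kivinen. Hedging structured concepts. COLT, 2010.
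- T. Lin, N. Ho, M. Cuturi, M. Jordan. On the complexity of approximating multimarginal optimal transport. JMLR, 2022.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
- G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.

# Appendix

## A. Main proofs

Write $\omega(z)=\sqrt{T\wedge z}$ for $z\ge0$. This function is nondecreasing, concave and subadditive, and $\omega(z/4)\ge\omega(z)/2$. Put $L_i=1+\ell_i$ and $w_T=W_T/a$. Taking $x=p$ in (2) gives $w_T\ge1$. Finally, let

$$F=\{i:\ i_2=\dots=i_d=1\}.$$

**Lemma A.1.** *For $x\in\mathcal P$, we have $\Gamma(x)\in\mathcal T$ and $\Gamma(x)\ge ax$. There is a map $X:\mathcal T\to\mathcal P$ with $aX(\gamma)=\gamma$ outside $F$ and the following property. If $\|g\|_\infty\le B$ and $r$ is obtained from $g$ as in Algorithm 2, then $0\le r\le1$ and*

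$$\langle g,\Gamma(x)-\gamma\rangle\le4Ba\,\langle r,X(\gamma)-x\rangle. \tag{3}$$

*Proof.* The norm $\|c_k-S_kx\|_1$ equals $\sigma$ for $k\ge2$ and $s-1+\sigma\ge\sigma$ for $k=1$. So $\bar x\ge x$ has mass $1$, with $S_1\bar x\le c_1$ and $S_k\bar x=c_k$ for $k\ge2$. The vector $\mu_1-aS_1\bar x$ is then nonnegative with mass $1-a$. This proves the claims on $\Gamma$.

A union bound gives $\gamma(F)\ge1-a$ for $\gamma\in\mathcal T$. Define $X(\gamma)$ by removing mass $1-a$ proportionally from the cells of $F$ and dividing the result by $a$. It has mass $1$, and its $k$-th marginal is $c_k$ for $k\ge2$. Its first marginal is at most $1\wedge(\mu_1/a)=c_1$. Hence $X(\gamma)\in\mathcal P$.

Let $g^\circ_i=g_i-g_{(i_1,1,\dots,1)}$, so that $|g_i^\circ|\le2B$ and $r=\frac12-g^\circ/(4B)$. The difference $g-g^\circ$ depends only on $i_1$, and $g^\circ$ vanishes on $F$. Therefore

$$\langle g,\Gamma(x)-\gamma\rangle=\langle g^\circ,\Gamma(x)-\gamma\rangle=a\langle g^\circ,\bar x-X(\gamma)\rangle=4Ba\langle r,X(\gamma)-\bar x\rangle .$$

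Since $r\ge0$ and $\bar x\ge x$, this gives (3). ∎

The next two lemmas hold for any sequence of rewards with $0\le r_t\le1$.

**Lemma A.2.** *In Algorithm 2, $u_{t,v}\in[0,1]$ is well defined and $x_t\in\mathcal P$ for all $t$.*

*Proof.* Suppose that $x_t\in\mathcal P$. After step 2 we have $x+p\le(1+\eta_t)\odot(x_t+p)$, and this persists as entries decrease. Whenever $h$ is computed, it follows that

$$x_i-h_i=\Big(\frac{x_i+p_i}{1+\eta_{t,i}}-p_i\Big)_+\le x_{t,i}.$$

Thus $x(v)-c_v\le h(v)$, so $u_{t,v}$ is well defined and lies in $[0,1]$. The update keeps $x\ge0$, because $h\le x$, and it replaces $x(v)$ by $x(v)\wedge c_v$. Later directions only decrease entries. Hence $x_{t+1}\in\mathcal P$. ∎

**Lemma A.3.** *For every $T\ge1$ and $y\in\mathcal P$,*

$$\sum_{t=1}^T\langle r_t,y-x_t\rangle\le\tfrac{15}2\sqrt T\,w_T .$$

*Proof.* We regard the $u_{t,v}$ as prices. We bound the reward of $y$ by the prices, and then the prices by the reward of the algorithm.

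*Step 1.* For $r,u\in[0,1]$ and $\eta>0$, convexity of the exponential gives

$$1+\eta r\ge(1+\eta)^r,\qquad 1-\frac{u\eta}{1+\eta}\ge(1+\eta)^{-u}.$$

Set $z_{t,i}=\log(1+x_{t,i}/p_i)$. It lies in $[0,L_i]$ because $x_{t,i}\le\kappa_i$. Following $x_i+p_i$ through one round gives

$$r_{t,i}-\sum_{v\ni i}u_{t,v}\le\frac{z_{t+1,i}-z_{t,i}}{\log(1+\eta_{t,i})}.$$

The weights $1/\log(1+\eta_{t,i})$ are nondecreasing in $t$. By summation by parts, the right-hand sides sum to at most $L_i/\log(1+\eta_{T,i})$.

If $L_i\le T$, this is at most $\frac32\sqrt{TL_i}$, since $\log(1+\eta)\ge\eta\log2$ on $[0,1]$. If $L_i>T$, we use instead that the left-hand sides sum to at most $T$. In both cases their sum is at most $\frac32\sqrt T\,\omega(L_i)$. Multiplying by $y_i$ and summing over cells,

$$\sum_{t=1}^T\langle r_t,y\rangle\le\sum_{t=1}^T\sum_vc_vu_{t,v}+\tfrac32\sqrt T\,w_T. \tag{4}$$

*Step 2.* Define

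$$\psi_i(z)=z-p_i\log\Big(1+\frac z{p_i}\Big),\qquad \Psi_t(x)=\sum_i\Big(x_i+\frac{\psi_i(x_i)}{\eta_{t,i}}\Big).$$

For $z\ge0$ we have $0\le\psi_i(z)\le z$, and $\psi_i'(z)=z/(z+p_i)$ is nonnegative and increasing. We drop the indices in computations on a single cell.

The gradient step increases the contribution of a cell to $\Psi_t$ by

$$\eta r(x+p)+\frac{\eta r(x+p)-p\log(1+\eta r)}{\eta}\le rx+\eta\big(x+\tfrac32p\big),$$

where we used $\log(1+z)\ge z-z^2/2$. For $t\le T$ we have $\eta_{t,i}\le\omega(L_i)/\sqrt t$. Since $x_t$ and $p$ belong to $\mathcal P$, the total increase is at most $\langle r_t,x_t\rangle+\frac52w_T/\sqrt t$.

A scaling step decreases the contribution of a cell by

$$uh+\frac{\psi(x)-\psi(x-uh)}{\eta}\ge ux .$$

This inequality is immediate if $h=x$. Otherwise $h=\eta(x+p)/(1+\eta)$, so $x-h+p=h/\eta$, and

$$\psi(x)-\psi(x-uh)\ge uh\,\psi'(x-h)=u\eta(x-h).$$

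Treating the slice $v$ thus decreases $\Psi_t$ by at least $u_{t,v}x(v)$. This is at least $u_{t,v}c_v$, because $u_{t,v}>0$ only when $x(v)>c_v$. Adding over all slices,

$$\sum_vc_vu_{t,v}\le\langle r_t,x_t\rangle+\frac{5w_T}{2\sqrt t}+\Psi_t(x_t)-\Psi_t(x_{t+1}). \tag{5}$$

*Step 3.* We have $1/\eta_{t,i}=1\vee\sqrt{t/L_i}$ with $L_i\ge1$, and $\|x_t\|_1\le1$. Hence $\Psi_t(x_t)-\Psi_{t-1}(x_t)\le\sqrt t-\sqrt{t-1}$ for $t\ge2$. As $\Psi_1(x_1)=0$ and $\Psi_T\ge0$, the potential terms in (5) sum to at most $\sqrt T\le\sqrt T\,w_T$. With (4) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain the constant $\frac32+5+1=\frac{15}2$. ∎

### A.1 Online optimization

*Proof of Theorem 3.1.* Feasibility follows from Lemmas A.1 and A.2. Convexity gives $f_t(\gamma_t)-f_t(\gamma)\le\langle g_t,\gamma_t-\gamma\rangle$. Applying (3), and then Lemma A.3 with $y=X(\gamma)$, proves (i).

For (ii), draw $C_1,\dots,C_T$ as in Theorem 3.7, which is proved independently in Section A.3, and set $f_t=\langle C_t,\cdot\rangle$. Let $\gamma^*$ be optimal for $C$. Given $P$, the tensor $C_t$ is independent of $\gamma_t$. Hence $\mathbb E\,\mathrm{Reg}_T\ge T\,\mathbb E\langle C,\overline\gamma_T-\gamma^*\rangle$, and Theorem 3.7 applies to the average play $\overline\gamma_T$. ∎

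*Proof of Proposition 3.2.* Here $a=1-\nu(1)$ and $F$ is the first column. By Lemma A.1 and the definitions,

$$W_T=\max_{\gamma\in\mathcal T}\sum_{i\notin F}\gamma_i\,\omega(1+\ell_i),\qquad \ell_i=\log\frac{\sum_j\mu(j)\wedge a}{(\mu(i_1)\wedge a)\vee\nu(i_2)} .$$

For both $k=1$ and $k=2$, this gives $\ell_i\le\log(1/a)+\log(1/\mu_k(i_k))$. We also have

$$H(\mu_k)\ge-\log(1-a_k)\ge a_k,\qquad H(\mu_k)\ge a_k\log(1/a_k).$$

Since $a\le a_k$ and $z\log(e/z)$ increases on $(0,1]$, it follows that $a\log(e/a)\le2H$. Every coupling has mass $a$ outside $F$, so $\sum_{i\notin F}\gamma_i(1+\ell_i)\le3H$. The Cauchy–Schwarz inequality gives the first claim.

Suppose now that all entries are at most $1/2$. Then $\ell_i=\log(1/\mu(i_1))\wedge\log(1/\nu(i_2))$, and we extend this formula to $F$. As $\ell_i\ge\log2$, we have $\omega(\ell_i)\le\omega(1+\ell_i)\le2\omega(\ell_i)$.

Under any coupling, the probability of $\{\ell_i>z\}$ is at most the smaller of the two marginal tail probabilities. The quantile coupling, with entries sorted by decreasing mass, attains this bound for all $z$. It therefore maximizes $\sum_i\gamma_i\omega(\ell_i)$, with value $I_T$. In this coupling, $F$ corresponds to the quantiles in $[0,\nu(1)]\subset[0,\frac12]$. The integrand is nondecreasing, so removing $F$ loses at most half of $I_T$. ∎

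*Proof of Theorem 3.3.* Steps 3 and 4 ensure $S_kx_t\le\mu_k$ for all $k$. Hence $\gamma_t\in\mathcal T$ and $\gamma_t\ge x_t$. For $\gamma\in\mathcal T$, this gives $\langle g_t,\gamma_t-\gamma\rangle\le2B\langle r_t,\gamma-x_t\rangle$.

Let $D_t=D_{\rm KL}(\gamma,x_t)$. Since $\log(1+z)\ge z-z^2/2$, the divergence after step 2 is at most

$$D_t-\eta_t\langle r_t,\gamma-x_t\rangle+\eta_t^2/2. \tag{6}$$

Scaling down a slice $(k,j)$ of mass $z\mu_k(j)$, with $z>1$, changes the divergence by $\mu_k(j)(\log z-z+1)\le0$. By convexity of $D_{\rm KL}(\gamma,\cdot)$, step 4 then gives

$$\langle r_t,\gamma-x_t\rangle\le\frac{D_t}{\eta_t}-\frac{D_{t+1}}{\eta_{t+1}}+\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)D_1+\frac{\eta_t}2 .$$

Sum this over $t<T$, and use the nonnegativity of (6) for $t=T$. The total is at most $D_1/\eta_T+\frac12\sum_{t\le T}\eta_t$. This is at most $2\sqrt{HT}$, because $D_1=\sum_kH(\mu_k)-H(\gamma)\le H$. ∎

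*Proof of Proposition 3.4.* We have $I_T\le\sqrt{\log4}+\varepsilon\sqrt{\log(n/\varepsilon)}\le3$, so $W_T\le6$.

The iterate $\gamma_t$ is a diagonal scaling of $q\odot\exp(-\eta\sum_{t'<t}g_{t'})$. It therefore minimizes $\eta\langle\sum_{t'<t}g_{t'},\gamma\rangle+D_{\rm KL}(\gamma,q)$ on $\mathcal T$. Put $\eta_0=(\log n)^{1/4}/\sqrt T\le1$.

Suppose first that $\eta\le\eta_0$. Let $E$ consist of the $n$ diagonal cells of the small entries, and take $g_t=-\mathbf 1_E$. Every coupling has $\gamma(E)\le\varepsilon$, with equality for the diagonal coupling. Write $\theta=\gamma_t(E)>0$. Comparison with $q$ and the log-sum inequality give

$$\eta(t-1)\theta\ge D_{\rm KL}(\gamma_t,q)\ge\theta\log(\theta n/\varepsilon^2)-\theta .$$

So $\theta\le e\varepsilon^2/\sqrt n\le\varepsilon/2$ as long as $\eta(t-1)\le\frac12\log n$. The regret is at least

$$\frac\varepsilon2\Big(T\wedge\frac{\log n}{2\eta}\Big)\ge\frac14\sqrt T(\log n)^{1/4}.$$

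Suppose now that $\eta>\eta_0$. Let $G$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on the block of the two large entries and $0$ elsewhere. Take $g_t=(-1)^tG$. Every fixed coupling has total loss $0$. The algorithm plays $q$ in odd rounds, with loss $0$, and $\gamma_2$ in even rounds.

Compare $\gamma_2$ with the coupling $q\odot(1+\theta G)$, where now $\theta=(\eta\wedge1)/2$. Bounding relative entropy by the $\chi^2$ divergence,

$$\eta\langle G,\gamma_2\rangle\ge(1-\varepsilon)^2(\eta\theta-\theta^2)\ge\eta\theta/8 .$$

The regret is at least $T\theta/16\ge T\eta_0/32$. ∎

*Proof of Corollary 3.5.* Repeat the proof of Lemma A.3 on any interval of at most $\tau$ rounds, with $\tau$ in place of $T$. Step 1 contributes $\frac32\sqrt\tau\,w_\tau$. The error term in (5) is now $\frac52w_\tau/\sqrt\tau$ per round. The potential no longer depends on time, and it is at most $1+\sqrt\tau\le2\sqrt\tau\,w_\tau$ on $\mathcal P$. By (3), the regret on the interval is at most $24B\sqrt\tau\,W_\tau$.

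Cutting $[T]$ at the changes of the comparator and at the multiples of $\tau$ gives at most $2K$ such intervals. This proves the upper bound. For the lower bound, concatenate $K$ independent sequences from Theorem 3.1(ii) with horizon $\tau$. ∎

### A.2 Stochastic case

*Proof of Theorem 3.6.* Let $x^{t,1},\dots,x^{t,n_t}$ be the states before the updates of round $t$, so that $\gamma_t=\Gamma(x^{t,1})$. Let $r_t$ be the reward built from $g_t/n_t$.

Each of these updates has step sizes at most $\eta_t$. Its gradient step therefore adds mass at most $2w_T/\sqrt t$, and its scaling steps only decrease entries. Thus

$$\langle r_t,x^{t,j}-x^{t,1}\rangle\le2(j-1)w_T/\sqrt t .$$

Apply (3) to $g_t/n_t$, and apply Lemma A.3 pathwise to the $T'=\sum_{t\le T}n_t$ updates. For $\gamma\in\mathcal T$,

$$\sum_{t=1}^T\langle g_t,\gamma_t-\gamma\rangle\le4Ba\Big(\tfrac{15}2\sqrt{T'}\,w_{T'}+w_T\sum_{t=1}^T\frac{n_t(n_t-1)}{\sqrt t}\Big).$$

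Since $T'\ge T$, definition (2) gives $\sqrt{T'}\,w_{T'}\le(T'/T)\sqrt T\,w_T$. From $n_t\le1+\|g_t\|_\infty/B$ we get $\mathbb En_t\le2$ and $\mathbb E[n_t(n_t-1)]\le2$. The expectation of the right-hand side is therefore at most $4(15+4)B\sqrt T\,W_T$. Unbiasedness and Jensen's inequality finish the proof. ∎

### A.3 Optimal transport

By scaling, assume $B=1$. For a finitely supported prior as in Theorem 3.7, the *Bayes risk* is the infimum over estimators of the expected excess cost. Let $V$ be $\sqrt T/a$ times the supremum of the Bayes risks of all such priors. It suffices to prove

$$w_T\le3\cdot10^5\,V .$$

We begin with Le Cam's two-point method.

**Lemma A.4.** $V\ge1/40$.

*Proof.* For a uniformly random subset $E$ of $[m_k]$,

$$\mathbb E[\mu_k(E)\mu_k(E^c)]=\tfrac14\big(1-\|\mu_k\|_2^2\big)\ge a_k/4 .$$

So there are sets $E_k$ with $b_k=\mu_k(E_k)\in[a_k/4,1/2]$. Let $k^*$ maximize $b_k$. As $a_1$ is the largest of the $a_k$, we have $\sum_{k\ne k^*}b_k\ge a/4$.

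Let $G_i=1$ if $i_k\notin E_k$ for all $k$, and $G_i=-1$ otherwise. The set $\{G=1\}$ has mass $1-b_{k^*}$ under a coupling that makes the events $\{i_k\in E_k\}$ nested. It has mass $\prod_k(1-b_k)$ under $q$. These masses differ by at least $\frac12(1-e^{-a/4})\ge a/10$. The range of $\langle G,\cdot\rangle$ on $\mathcal T$ therefore has length at least $a/5$.

Put $\epsilon=1/(2\sqrt T)$ and draw a uniform sign $\theta$. Let each $C_t$ be $G$ times an independent random sign of mean $\theta\epsilon$. For any coupling, the excess costs under $\theta=1$ and $\theta=-1$ sum to at least $\epsilon a/5$.

The two laws of the data have Hellinger affinity $(1-\epsilon^2)^{T/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\epsilon^2)^T}\le1/2$. The Bayes risk is at least $\frac12\cdot\frac{\epsilon a}5\cdot\frac12=a/(40\sqrt T)$. ∎

Call $\rho_v=\log(1/c_v)\ge0$ the *depth* of the slice $v$, and write

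$$\ell_i=\log s+\ell_i^0,\qquad \ell_i^0=\sum_{v\ni i}\rho_v-\max_{v\ni i}\rho_v .$$

A pair of tensors $(y,\lambda)$ is *spread* if $y\in\mathcal P$, $y$ vanishes on $F$, and on the support of $y$

$$y_i\le\kappa_ie^{-\lambda_i},\qquad \lambda_i\ge\ell_i^0/2 .$$

The next lemma hides rare rewards on the support of $y$. Its comparator is built by randomized rounding with alterations, a technique from packing problems (see Bansal et al., 2012). Treating the cells in decreasing order of $\lambda_i$ avoids any loss depending on $d$.

**Lemma A.5.** *Every spread pair satisfies $\sum_iy_i\,\omega(\lambda_i)\le U$, where $U=64(V+1)$.*

*Proof.* On the support of $y$, draw independent Bernoulli variables $\xi_i$ with means $b_i$, and set $R_i=\epsilon_i\xi_i$, where

$$b_i=\frac{y_i}{2\kappa_i}e^{\lambda_i/4}\le\frac12,\qquad \epsilon_i=\frac{\omega(\lambda_i)}{2\sqrt T}\le\frac12 .$$

Set $R_i=0$ elsewhere. Given $\xi$, let all entries of $C_1,\dots,C_T$ be independent signs, with mean tensor $C=-R$. Below, cells range over the support of $y$.

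*The optimal reward.* Put $\zeta_i=\xi_iy_i/b_i=2\kappa_ie^{-\lambda_i/4}\xi_i$, so that $\mathbb E\zeta=y$. A *test set* $E$ is either a slice with capacity $c_E<1/2$, or the set of all cells with $c_E=1$. Since $\ell_i^0\le2\lambda_i$, cell $i$ lies in at most $2+\ell_i^0/\log2\le2+3\lambda_i$ test sets.

Order the cells by nonincreasing $\lambda_i$. For a test set $E\ni i$, let $Y_{i,E}$ be the sum of $\zeta_{i'}$ over the cells $i'\in E$ that strictly precede $i$. These cells have $\kappa_{i'}\le c_E$ and $\lambda_{i'}\ge\lambda_i$, so

$$\mathbb EY_{i,E}\le c_E,\qquad \operatorname{Var}Y_{i,E}\le2c_E^2e^{-\lambda_i/4}.$$

Accept cell $i$ if $Y_{i,E}\le6c_E$ for every test set $E\ni i$. This event is independent of $\xi_i$. By Chebyshev's inequality and a union bound, it fails with probability at most

$$\tfrac2{25}(2+3\lambda_i)e^{-\lambda_i/4}\le\tfrac{24}{25}e^{-5/6}<\tfrac12 .$$

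Let $x_i=\zeta_i/16$ on accepted cells and $x_i=0$ elsewhere. Considering the last accepted cell of a test set $E$ gives $x(E)\le(6c_E+2c_E)/16=c_E/2$. In particular $\|x\|_1\le1/2$, so the constraints of the slices with capacity at least $1/2$ also hold. Thus $x\in\mathcal P$. Since $\Gamma(x)\ge ax$ and $R\ge0$,

$$\mathbb E\max_{\gamma\in\mathcal T}\langle R,\gamma\rangle\ge\frac a{32}\sum_iy_i\epsilon_i=\frac a{64\sqrt T}\sum_iy_i\,\omega(\lambda_i). \tag{7}$$

*The reward of an estimator.* Put $\hat x=X(\hat\gamma)\in\mathcal P$. As $R$ vanishes on $F$, we have $\langle R,\hat\gamma\rangle=a\langle R,\hat x\rangle$.

The laws of the data given $\xi_i=1$ and given $\xi_i=0$ differ only in the observations of cell $i$. Under the second law, their likelihood ratio has second moment $(1+\epsilon_i^2)^T\le e^{\lambda_i/4}$. The Cauchy–Schwarz inequality, with $0\le\hat x_i\le\kappa_i$ and $b_i\le1/2$, gives

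$$\mathbb E[\xi_i\hat x_i]\le b_ie^{\lambda_i/8}\sqrt{\mathbb E[\hat x_i^2\mid\xi_i=0]}\le b_ie^{\lambda_i/8}\sqrt{2\kappa_i\,\mathbb E\hat x_i}\le e^{-\lambda_i/8}\sqrt{y_i\,\mathbb E\hat x_i}.$$

The last step uses $y_i/\kappa_i\le e^{-\lambda_i}$. Since $\sqrt z\,e^{-z/8}\le2$, we have $\epsilon_ie^{-\lambda_i/8}\le1/\sqrt T$. Both $y$ and $\mathbb E\hat x$ have mass at most $1$, so

$$\mathbb E\langle R,\hat\gamma\rangle\le\frac a{\sqrt T}\sum_i\sqrt{y_i\,\mathbb E\hat x_i}\le\frac a{\sqrt T}.$$

Subtracting this from (7) gives $V\ge\frac1{64}\sum_iy_i\omega(\lambda_i)-1$. ∎

A maximizer in (2) need not be spread. We now bound its value using two spread pairs.

*Proof of Theorem 3.7.* Let $x\in\mathcal P$ attain the maximum in (2).

*Step 1: splitting the value.* Let $\Lambda$ be the smallest $z\ge1$ such that the slices of directions $k\ge2$ with depth greater than $z$ have total capacity at most $8$. Call a slice of any direction *deep* if its depth exceeds $\Lambda$. Put

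$$Z_i=\sum_{k\ge2}\big(\rho_{(k,i_k)}\wedge\Lambda\big),\qquad M=\langle p,Z\rangle .$$

In the directions $k\ge2$ we have $x(v)\le c_v=p(v)$. Hence $\langle x,Z\rangle\le M$.

List the deep slices containing $i$ as $v_1(i),v_2(i),\dots$, by nonincreasing depth. Then

$$\ell^0_i=\Big[\sum_{v\ni i}(\rho_v\wedge\Lambda)-\max_{v\ni i}(\rho_v\wedge\Lambda)\Big]+\sum_{j\ge2}(\rho_{v_j(i)}-\Lambda),$$

and the bracket lies in $[Z_i-\Lambda,Z_i]$. Subadditivity of $\omega$ and Jensen's inequality give

$$w_T\le1+\omega(\log s)+\omega(M)+\Pi,\qquad \Pi=\sum_ix_i\sum_{j\ge2}\omega(\rho_{v_j(i)}). \tag{8}$$

*Step 2: the product measure.* The pair $(p\odot\mathbf 1_{F^c},\ell)$ is spread, and

$$p(F)=\prod_{k\ge2}(1-a_k/a)\le1/e .$$

Since $\ell_i\ge\log s$, Lemma A.5 gives $\omega(\log s)\le2U$.

Suppose that $M\ge8\Lambda$. Under $p$, the variable $Z$ is a sum of independent variables in $[0,\Lambda]$, so its variance is at most $\Lambda M\le M^2/8$. With probability at least $1/2$ we thus have $Z\ge M/2$, and then $\ell\ge Z-\Lambda\ge M/4$. This event has mass at least $1/2-1/e>1/8$ outside $F$. Lemma A.5 gives $\omega(M)\le16U$.

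If $\Lambda>1$, minimality shows that the slices of directions $k\ge2$ with depth at least $\Lambda$ have total capacity greater than $8$, so $M\ge8\Lambda$. The only remaining case is therefore $\Lambda=1$ and $M<8$, where $\omega(M)\le3$. In all cases,

$$\omega(\log s)+\omega(M)\le18U+3. \tag{9}$$

*Step 3: pairs of deep slices.* For each cell $i$ and each $j\ge2$ in its list, put mass $x_i$ on the ordered pair $(v_{j-1}(i),v_j(i))$. This defines a measure $\pi$ on pairs $(v,v')$ of deep slices of distinct directions with $\rho_v\ge\rho_{v'}$, and

$$\Pi=\sum_{v,v'}\pi(v,v')\,\omega(\rho_{v'}).$$

Both marginals of $\pi$ are bounded by the capacities. The total mass of $\pi$ is at most $8$, because a cell produces no more pairs than it has deep slices of directions $k\ge2$. We discard pairs in three stages.

First, discard the pairs that contain a slice $(k,1)$ with $k\ge2$. Each such deep slice $v$ accounts for at most $2c_v\sqrt{\rho_v}\le1$ in $\Pi$. There are at most $8$ of them:

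- If $a=1$, then $(k,1)$ has the largest capacity in its direction. When it is deep, so is the whole direction, which has total capacity $1$.
- If $a<1$, then $(k,1)$ can be deep only if $a_k/a>1/2$. This holds for at most one $k\ge2$.

Second, choose a set $A$ of directions, and keep $(v,v')$ only if the direction of $v$ is in $A$ and that of $v'$ is not. A uniformly random $A$ keeps each pair with probability $1/4$. Fix an $A$ that keeps value at least $(\Pi-8)/4$.

Third, group the pairs by their *level* $j=\lfloor\rho_{v'}\rfloor\ge1$. Let $\sigma_j$ be the mass at level $j$, and let $\alpha_j,\beta_j$ be its two marginals. Keep only the levels in $J=\{j:\sigma_j\ge j^{-2}\}$. Since $\sum_{j\ge1}j^{-2}\sqrt{j+1}<4$,

$$\sum_{j\in J}\sigma_j\,\omega(j+1)\ge\frac{\Pi-8}4-4. \tag{10}$$

*Step 4: spreading the pairs.* Within each level, draw the two slices independently and draw the other coordinates from $p$. That is, define

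$$y=\sum_{j\in J}\frac1{\sigma_j}\sum_{v,v'}\alpha_j(v)\beta_j(v')\;p(\,\cdot\mid v\cap v').$$

In each nonzero term, $v$ and $v'$ have distinct directions by the second stage. One of them thus has direction $k\ge2$, and its index is not $1$ by the first stage. So $y$ vanishes on $F$.

For a slice $u$, the probability $p(u\mid v\cap v')$ equals $1$ if $u\in\{v,v'\}$, and is at most $p(u)\le c_u$ otherwise. Therefore

$$y(u)\le\sum_{j\in J}\big(\alpha_j(u)+\beta_j(u)+\sigma_jc_u\big)\le10c_u .$$

Next we bound the entries of $y$. We have $p(v)=c_v/s$ in direction $1$ and $p(v)=c_v$ in the other directions. For $i\in v\cap v'$, this gives

$$\alpha_j(v)\beta_j(v')\,p(i\mid v\cap v')\le\frac{c_vc_{v'}}{p(v)p(v')}\,p_i\le sp_i=\kappa_ie^{-\ell_i^0}.$$

Suppose that level $j$ contributes to $y_i$, and let $K$ be the number of slices containing $i$ with depth at least $j$. Then $K\ge2$ and

$$j\le jK/2\le j(K-1)\le\ell_i^0 .$$

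The set $A$ splits these slices into two groups, so at most $K^2/4$ pairs contribute. Since $1/\sigma_j\le j^2$, the level contributes at most $(\ell_i^0)^2\kappa_ie^{-\ell_i^0}$. At most $\ell_i^0$ levels contribute, and $z^3e^{-z/2}\le216e^{-3}<11$. Hence

$$y_i\le(\ell_i^0)^3\kappa_ie^{-\ell_i^0}\le11\,\kappa_ie^{-\ell_i^0/2}.$$

Thus $(y/11,\ell^0/2)$ is spread. The part of $y$ at level $j$ has mass $\sigma_j$ and is supported on cells with $\ell_i^0\ge j$. By Lemma A.5,

$$U\ge\frac1{11}\sum_{j\in J}\sigma_j\,\omega(j/2)\ge\frac1{22}\sum_{j\in J}\sigma_j\,\omega(j+1).$$

Together with (10), this gives $\Pi\le88U+24$.

*Step 5: conclusion.* By (8) and (9), $w_T\le106U+28$. Lemma A.4 gives $1\le40V$, and hence $U\le2624V$. Therefore $w_T\le279264\,V\le3\cdot10^5\,V$. By the definition of $V$, some prior has Bayes risk at least $10^{-6}W_T/\sqrt T$. ∎
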